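# The DKW Inequality with Massart's Constant for Non-Identically Distributed Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ independent samples with different distributions, whose empirical distribution function (EDF) is used to estimate their average distribution function. For identically distributed samples, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's constant bounds the probability of a uniform error above $\epsilon$ by $2e^{-2n\epsilon^2}$. For different distributions, the available bound goes back to Bretagnolle and is larger by a factor $e$. We remove this factor, for all distributions and all $\epsilon>0$, as soon as $n$ exceeds an absolute constant. The resulting constant $2$ is optimal. For every $n$, we also show that the usual 95% confidence band is valid after it is widened by 2.7%, instead of 12.7%. Our analysis starts from a sample reuse idea in risk-averse learning, which views pooled samples as a mixture sample conditioned on its labels. We bound the effect of this conditioning by a van der Waerden-type inequality for log-concave polynomials.

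## 1. Introduction

The DKW inequality (Dvoretzky et al., 1956) gives a finite-sample confidence band for an unknown cumulative distribution function (CDF). Such a band controls all quantiles at once, as well as risk measures like the Conditional Value at Risk (CVaR). In many applications the samples are independent but not identically distributed. They may come from different strata, different sites, or different time steps of a changing system. Their EDF then estimates the average of their CDFs, and the accuracy of this estimate is the subject of this paper.

Accuracy is usually measured by the uniform error $D_n$. For i.i.d. samples, Massart (1990) proved that
$$\mathbb P\{D_n>\epsilon\}\le 2e^{-2n\epsilon^2},\tag{1}$$
where the constant $2$ is optimal. A short proof is given by Reeve (2024). Less is known when the distributions differ. Hoeffding (1956) showed that, at a single point, the i.i.d. case has the heaviest tails beyond a distance $1/n$ from the mean. Bretagnolle (1981) compared convex moments of the uniform error with their i.i.d. values; see also Shorack & Wellner (1986, Chapter 25). Converting this comparison into a tail bound loses a factor $e$, so that together with Massart's theorem it gives (1) with the constant $2e$. We know of no better general constant.

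Removing this factor raises two difficulties. (1) The i.i.d. case is not always the worst one, as we show in Section 2. (2) Limit theorems do not suffice. For fixed $\sqrt n\epsilon$ and large $n$, inequality (1) can be obtained from the Gaussian limit and the theorem of Anderson (1955). However, when $\sqrt n\epsilon$ grows slowly, the ratio of the two sides of (1) tends to one for i.i.d. samples, so an approximation with an unspecified error cannot decide the inequality.

Our starting point is the sample reuse strategy of Wang et al. (2022). To estimate CVaR values in online games, they pool cost samples from two consecutive time steps. They analyze the pooled EDF by giving each sample a random label, which makes the samples i.i.d. from a mixture, and then conditioning on the number of samples with each label. They apply (1) to the conditioned samples and do not examine the effect of the conditioning. We use the same construction with one label per sample and bound this effect. The generating polynomial of the labels, restricted to the event that the EDF stays in a band, is strongly log-concave. An inequality of Gurvits (2009) then shows that conditioning costs no probability, provided the band is widened by a centering error that depends only on i.i.d. samples. Finally, we show that this error fits into the slack of Massart's inequality.

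As far as we know, this gives the first proof of (1) for non-identically distributed samples that is uniform in $\epsilon$ and in the distributions. It requires $n\ge n_0$ for an absolute constant $n_0$, which we do not compute. For smaller $n$ we prove an explicit, slightly weaker bound. Closest in technique are the lower bounds on coefficients of log-concave polynomials used in counting problems (Anari et al., 2018; Brändén et al., 2023). The use of entropy to bound the capacity of a polynomial is standard in that literature.

Section 2 states the problem. Section 3 presents the comparison with i.i.d. samples and the band that holds for every $n$. Section 4 obtains the optimal constant. Section 5 compares the bands numerically, and Section 6 concludes.

## 2. Problem Definition

We consider real random variables $X_1,\dots,X_n$ with arbitrary CDFs $F_1,\dots,F_n$, and make one assumption.

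**Assumption 1.** The variables $X_1,\dots,X_n$ are independent.

The EDF, the average CDF and the uniform error are
$$\hat F(y)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i\le y\},\qquad \bar F=\frac1n\sum_{i=1}^nF_i,\qquad D_n=\sup_y|\hat F(y)-\bar F(y)|.$$

We first make a standard reduction. Let $V_i$ be independent uniform variables on $[0,1]$, independent of the samples, and set $U_i=\bar F(X_i-)+V_i(\bar F(X_i)-\bar F(X_i-))$. The distributional transform (Rüschendorf, 2009), applied to the mixture $\bar F$, shows that the average of the laws of the $U_i$ is uniform on $[0,1]$ and that $X_i=\bar F^{-1}(U_i)$ almost surely. Define
$$Y(s)=\#\{i:nU_i\le s\}-s,\qquad 0\le s\le n.$$
Then $n(\hat F-\bar F)=Y(n\bar F)$, and so $nD_n\le\sup_s|Y(s)|$. For $a>0$, the band event can be written in terms of order statistics as
$$G_a=\Big\{\sup_s|Y(s)|\le a\Big\}=\Big\{\frac{i-a}{n}\le U_{(i)}\le\frac{i-1+a}{n}\ \text{ for all } i\Big\}.\tag{2}$$

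We write $\mathbb P$ for the law of $(U_1,\dots,U_n)$. We write $\mathbb P_0$ and $\mathbb E_0$ when the $U_i$ are i.i.d. uniform. Let $B^+=\{\sup Y>a\}$ and $B^-=\{\inf Y<-a\}$. The reflection $U_i\mapsto1-U_i$ preserves $\mathbb P_0$, exchanges $B^+$ and $B^-$, and almost surely turns $Y(s)$ into $-Y(n-s)$. Set
$$p(a)=\mathbb P_0(B^+)=\mathbb P_0(B^-),\qquad r(a)=\mathbb P_0(B^+\cap B^-),$$
so that $\mathbb P_0(G_a)=1-2p(a)+r(a)$. We use the following result of Massart (1990).

**Lemma 1.** *If $e^{-2a^2/n}\le1/2$, then $p(a)\le e^{-2a^2/n}$.*

Our goal is to show that $\mathbb P(G_a)\ge1-2e^{-2a^2/n}$, which gives (1) with $\epsilon=a/n$. The stronger inequality $\mathbb P(G_a)\ge\mathbb P_0(G_a)$ is false in general. For $n=2$ and $a=3/4$, the event $G_a$ requires one point in $[1/8,3/8]$ and one in $[5/8,7/8]$, so $\mathbb P_0(G_a)=1/8$. If $U_1$ is uniform on the union of these intervals and $U_2$ is uniform on its complement, then $\mathbb P(G_a)=0$.

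## 3. A Comparison with I.I.D. Samples

In this section, we compare $\mathbb P$ with $\mathbb P_0$. Draw $n$ independent labels uniformly from $\{1,\dots,n\}$, and for each label $i$ that is drawn, draw a point from the law of $U_i$. These points are i.i.d. uniform. Conditionally on every label appearing once, they are distributed as our original samples, up to order. The conditioning event has probability $n!/n^n$, which is exactly the constant in van der Waerden's inequality for permanents. The two constants cancel and leave the following bound, proved in Appendix A.1. Here $\mathrm{KL}$ denotes relative entropy.

**Lemma 2.** *Let Assumption 1 hold. Let $Q$ be a probability measure on $[0,1]^n$ with uniform marginals and $Q(G_a)=1$. Then*
$$\mathbb P(G_a)\ge\exp\big(-\mathrm{KL}(Q\,\|\,\mathbb P_0)\big).$$

The natural choice is $Q=\mathbb P_0(\cdot\mid G_a)$, but its marginals are not exactly uniform. We measure the discrepancy by the centering error
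$$b(a)=\sup_s\big|\mathbb E_0[Y(s)\mid G_a]\big|.$$
Moving the points so as to restore uniform marginals gives the next result; see Appendix A.2.

**Lemma 3.** *Let Assumption 1 hold and $\mathbb P_0(G_a)>0$. Then $\mathbb P(G_{a+b(a)})\ge\mathbb P_0(G_a)$.*

Lemma 3 reduces the problem to one about i.i.d. uniform samples. To bound $b(a)$, define
$$m^\pm(s)=\mathbb E_0[Y(s)\mathbf 1_{B^\pm}],\qquad \mu(a)=\sup_s|m^+(s)+m^-(s)|.$$
The following decomposition is established in Appendix A.3.

**Lemma 4.** *If $\mathbb P_0(G_a)>0$, then*
$$b(a)\le\frac{\mu(a)+a\,r(a)}{\mathbb P_0(G_a)},\qquad \mu(a)\le a\,p(a),\qquad r(a)\le p(a)^2.$$

Thus the centering error has two sources: the asymmetry between the two boundaries, and the paths that cross both. The simple bounds in Lemma 4 already give a band for every sample size.

**Theorem 1.** *Let Assumption 1 hold. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
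$$D_n\le\Big(1+\frac{\delta(2+\delta)}{4(1-\delta)}\Big)\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

*Proof.* Select $a=\sqrt{n\ln(2/\delta)/2}$. Lemma 1 gives $p(a)\le\delta/2$, and hence $\mathbb P_0(G_a)\ge1-\delta$. Lemma 4 gives $b(a)\le a(\delta/2+\delta^2/4)/(1-\delta)$. The claim now follows from Lemma 3. ∎

As $\delta\to0$, Theorem 1 widens the i.i.d. band by a fraction of about $\delta/2$. The constant $2e$ widens it by a fraction of about $1/(2\ln(2/\delta))$.

## 4. Improving the Confidence Band

In this section, we remove the widening altogether. This takes two refinements. The first shows that Lemma 1 has enough slack to absorb a small constant change in $a$. The second shows that the asymmetry $\mu(a)$ is smaller than this constant when $a/\sqrt n$ is large.

### 4.1. Improving the One-Sided Tail Bound

For fixed $a/\sqrt n$, the expansion of Smirnov (1944) reads $p(a)=e^{-2a^2/n}\big(1-\frac{2a}{3n}+O(1/n)\big)$. We need a correction of this order that holds uniformly in $a$. Appendix B.2 proves the following bound.

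**Lemma 5.** *There is an absolute constant $n_1$ such that, for $n\ge n_1$ and $\sqrt n\le a\le n$,*
$$p(a)\le\exp\Big(-\frac{2a^2}{n}-\frac{a}{5n}\Big).$$

### 4.2. Reducing the Centering Error

For fixed $a/\sqrt n$, the functions $m^+$ and $m^-$ are of order $\sqrt n$. For a Brownian bridge they cancel exactly, but $Y$ jumps only upward and has no such symmetry. The next lemma, proved in Appendix B.3, shows that the remainder is bounded uniformly in $n$.

**Lemma 6.** *There are absolute constants $C_0,c_0>0$ such that $\mu(a)\le C_0e^{-c_0a^2/n}$ whenever $2\sqrt n\le a\le n$.*

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. If Assumption 1 holds and $n\ge n_0$, then*
$$\mathbb P\{D_n>\epsilon\}\le2e^{-2n\epsilon^2}\qquad\text{for all }\epsilon>0.$$

*Proof.* Set $A=n\epsilon$. The claim is trivial if $A>n$ or $A<\sqrt n/2$. In the other cases we show that $1-\mathbb P(G_A)\le2e^{-2A^2/n}$. Fix $\lambda_0\ge2$ with $C_0e^{-c_0\lambda_0^2}\le1/80$.

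*Case 1: $2\lambda_0\sqrt n\le A\le n$.* Let $n\ge n_1$. For $a\in[A/2,A]$ we have $r(a)\le p(a)\le e^{-8}$, so $\mathbb P_0(G_a)\ge1/2$. Lemmas 4 and 6 give
$$b(a)\le d(a):=\tfrac1{40}+2a\,r(a).$$
The function $a+d(a)$ is continuous, because $\sup Y$ and $\inf Y$ have no atoms under $\mathbb P_0$. It is less than $A$ at $a=A/2$ and greater than $A$ at $a=A$. Choose $a$ with $a+d(a)=A$, and write $p=p(a)$, $r=r(a)$ and $\lambda=a/\sqrt n$. By Lemma 3,
$$1-\mathbb P(G_A)\le2p-r.\tag{3}$$
Since $A\le2a$, we have
$$\frac{2(A^2-a^2)}{n}\le\frac{6a\,d(a)}{n}=\frac{3a}{20n}+12\lambda^2r.$$
Lemma 5 absorbs the first term on the right, and we obtain
$$2e^{-2A^2/n}\ge2p\,e^{-12\lambda^2r}\ge2p-24\lambda^2p\,r\ge2p-r.$$
The last step uses $24\lambda^2p\le24\lambda^2e^{-2\lambda^2}\le1$ for $\lambda\ge2$. Together with (3), this proves the claim.

*Case 2: $\sqrt n/2\le A\le2\lambda_0\sqrt n$.* Suppose that the claim fails for a sequence of instances with $n\to\infty$. Passing to a subsequence, assume that $A/\sqrt n\to\Lambda>0$. Let $W$ be a Brownian bridge. Kolmogorov's function
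$$K(\lambda)=\Pr\{\|W\|_\infty\le\lambda\}=1-2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2\lambda^2}$$
is continuous, positive, and strictly greater than $1-2e^{-2\lambda^2}$ for $\lambda>0$. Hence there is $\lambda\in(0,\Lambda)$ with $K(\lambda)>1-2e^{-2\Lambda^2}$. Set $a=\lambda\sqrt n$.

By Donsker's theorem, the processes $Y(nt)/\sqrt n$ under $\mathbb P_0$ have versions that converge to $W$ uniformly in $t$, almost surely. Therefore $\mathbb P_0(G_a)\to K(\lambda)$. Moreover,
$$\sup_t\big|n^{-1/2}Y(nt)\mathbf 1_{G_a}-W(t)\mathbf 1\{\|W\|_\infty\le\lambda\}\big|$$
is at most $2\lambda$ and tends to zero almost surely. The second term inside the supremum has mean zero by symmetry, so $b(a)=o(\sqrt n)$. For large $n$ we thus have $a+b(a)\le A$, and Lemma 3 gives
$$\mathbb P(G_A)\ge\mathbb P_0(G_a)>1-2e^{-2A^2/n}.$$
This contradicts the choice of the sequence. ∎

No constant smaller than $2$ is possible in Theorem 2, even for i.i.d. samples, because $(1-K(\lambda))e^{2\lambda^2}\to2$ as $\lambda\to\infty$.

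## 5. Numerical Comparison

The table lists the width of each band divided by the i.i.d. width $\sqrt{\ln(2/\delta)/(2n)}$. The entries are evaluated from the formulas above. The first row is $\sqrt{1+1/\ln(2/\delta)}$.

| | $\delta=0.1$ | $\delta=0.05$ | $\delta=0.01$ | $\delta=0.001$ |
|---|---|---|---|---|
| Constant $2e$, every $n$ | 1.1549 | 1.1274 | 1.0903 | 1.0637 |
| Theorem 1, every $n$ | 1.0583 | 1.0270 | 1.0051 | 1.0005 |
| Theorem 2, $n\ge n_0$ | 1 | 1 | 1 | 1 |

The number of samples needed for a given width scales with the square of these ratios. At the 99% level, the constant $2e$ asks for 19% more samples than the i.i.d. bound, while Theorem 1 asks for 1% more.

The same ratios apply to CVaR estimation from pooled independent samples. For costs in $[0,M]$, Lemma 3 of Wang et al. (2022) gives $|\mathrm{CVaR}_\alpha[\hat F]-\mathrm{CVaR}_\alpha[\bar F]|\le MD_n/\alpha$ for all risk levels $\alpha\in(0,1]$. Our results do not cover pooling in which the later distributions depend on the earlier samples.

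## 6. Conclusion

We showed that the DKW inequality keeps its optimal constant for independent samples with arbitrary distributions, for every $\epsilon$ and all but finitely many sample sizes. The proof treats the samples as a conditioned mixture sample and bounds the effect of the conditioning by a centering error of the i.i.d. empirical process. We have not proved (1) for $n<n_0$. For these sample sizes, Theorem 1 gives a band that is within a few percent of the i.i.d. band at the usual confidence levels.

## A. Proofs of Key Results Supporting Theorem 1

### A.1. Proof of Lemma 2

A homogeneous polynomial with nonnegative coefficients is *strongly log-concave* if each of its partial derivatives, including the one of order zero, is either identically zero or log-concave on the positive orthant. A set $J\subset\{c\in\mathbb N_0^m:\sum_jc_j=n\}$ is *M-convex* if, whenever $c,c'\in J$ and $c_i>c_i'$, there is $j$ with $c_j<c_j'$ and $c-e_i+e_j\in J$. We use two published results.

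**(P1)** (Brändén & Huh, 2020, Theorems 2.10, 2.30 and 3.10.) If $J$ is M-convex, then $\sum_{c\in J}\prod_jw_j^{c_j}/c_j!$ is strongly log-concave. It remains so when the variables $w_j$ are replaced by linear forms with nonnegative coefficients.

**(P2)** (Gurvits, 2009.) If $h$ is strongly log-concave and homogeneous of degree $n$ in $n$ variables, then the coefficient of $y_1\cdots y_n$ in $h$ is at least
$$\frac{n!}{n^n}\inf_{y>0}\frac{h(y)}{y_1\cdots y_n}.$$

We may assume that $\mathrm{KL}(Q\|\mathbb P_0)<\infty$. The endpoints in (2) cut $[0,1]$ into consecutive intervals $I_1,\dots,I_m$ of positive length. The laws of the $U_i$ have no atoms, since their average is uniform. Hence, up to a null set, $G_a$ is the event that the vector $c$ of counts in these intervals lies in a set $J$. This set is defined by $\sum_jc_j=n$ and by lower and upper bounds on the partial sums $c_1+\dots+c_k$.

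We check that $J$ is M-convex. Let $c,c'\in J$ with $c_i>c_i'$, and let $\Delta_k=\sum_{l\le k}(c_l-c_l')$. Then $\Delta_0=\Delta_m=0$ and $\Delta_i>\Delta_{i-1}$.

- If $\Delta_i>0$, let $j>i$ be the first index with $\Delta_j\le0$. Then $c_j<c_j'$. Moving one unit from $i$ to $j$ lowers only the partial sums with $i\le k<j$, for which $\Delta_k>0$.
- Otherwise $\Delta_{i-1}<0$. Let $j<i$ be the last index with $\Delta_{j-1}\ge0$. Then $c_j<c_j'$. Moving one unit from $i$ to $j$ raises only the partial sums with $j\le k<i$, for which $\Delta_k<0$.

In both cases each new partial sum lies between those of $c$ and $c'$, so $c-e_i+e_j\in J$.

Let $p_{ij}=\mathbb P\{U_i\in I_j\}$, so that $\sum_ip_{ij}=n|I_j|$. Define
$$w_j(y)=\frac1n\sum_{i=1}^np_{ij}y_i,\qquad h(y)=n!\sum_{c\in J}\prod_{j=1}^m\frac{w_j(y)^{c_j}}{c_j!}.$$
Consider the experiment of Section 3, with labels $L_1,\dots,L_n$. By the multinomial theorem, $h(y)$ is the expectation of $\mathbf 1_{G_a}\,y_{L_1}\cdots y_{L_n}$. The coefficient of $y_1\cdots y_n$ is therefore the probability that all labels are distinct and $G_a$ occurs, which equals $(n!/n^n)\,\mathbb P(G_a)$. From (P1) and (P2),
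$$\mathbb P(G_a)\ge\inf_{y>0}\frac{h(y)}{y_1\cdots y_n}.\tag{4}$$

Fix $y>0$, and let $R$ be the function equal to $w_j(y)/|I_j|$ on $I_j$. Then $h(y)=\mathbb E_0[\mathbf 1_{G_a}\prod_iR(U_i)]$. Changing the measure to $Q$ and applying Jensen's inequality gives
$$\ln h(y)\ge n\int_0^1\ln R(t)\,dt-\mathrm{KL}(Q\|\mathbb P_0).$$
On $I_j$, the value of $R$ is a convex combination of the $y_i$ with weights $p_{ij}/(n|I_j|)$. By concavity of the logarithm,
$$n\int_0^1\ln R(t)\,dt\ge\sum_j\sum_ip_{ij}\ln y_i=\sum_i\ln y_i.$$
Substituting the last two inequalities into (4) proves the lemma. ∎

### A.2. Proof of Lemma 3

Let $Q_0=\mathbb P_0(\cdot\mid G_a)$. Its coordinates share one marginal $\sigma$, which has a bounded density and a continuous CDF $T$. Since $n(T(t)-t)=\mathbb E_0[Y(nt)\mid G_a]$, we have $|T(t)-t|\le b(a)/n$.

Let $Q$ be the law of $(T(U_1),\dots,T(U_n))$ under $Q_0$. Its marginals are uniform. The map $T$ is nondecreasing, so it moves each order statistic by at most $b(a)/n$. Hence $Q(G_{a+b(a)})=1$ by (2).

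The same coordinatewise map sends $\sigma^{\otimes n}$ to $\mathbb P_0$. By the data processing inequality,
$$\mathrm{KL}(Q\|\mathbb P_0)\le\mathrm{KL}(Q_0\|\sigma^{\otimes n})=\mathrm{KL}(Q_0\|\mathbb P_0)-n\,\mathrm{KL}(\sigma\|\mathrm{Unif})\le-\ln\mathbb P_0(G_a).$$
The result follows from Lemma 2. ∎

### A.3. Proof of Lemma 4

We use the inequality of Harris (1960): two coordinatewise nondecreasing functions of independent variables have nonnegative covariance. The variables $Y(s)$ and $\mathbf 1_{B^+}$ are nonincreasing in each $U_i$, while $\mathbf 1_{B^-}$ is nondecreasing. Since $\mathbb E_0Y(s)=0$, it follows that $m^-\le0\le m^+$ and $r(a)\le p(a)^2$.

Let $H$ be either the whole space or $B^-$. We claim that
$$\mathbb E_0[Y(s)\mathbf 1_{B^+\cap H}]\le a\,\mathbb P_0(B^+\cap H).\tag{5}$$
On $B^+$, let $\tau=\sup\{t:Y(t)>a\}$. Since $Y$ has no downward jumps, $Y(\tau)=a$, so $\tau=j-a$ for an integer $j$. Up to a null set, the event $\{\tau=j-a\}$ is determined by the indices and positions of the points $nU_i$ that exceed $j-a$. Condition on this information. The other $j$ points are then i.i.d. uniform on $[0,\tau]$.

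If $s>\tau$, then $Y(s)\le a$. If $s\le\tau$, then $Y(s)$ has conditional mean $as/\tau\le a$, and its conditional covariance with $\mathbf 1_H$ is nonpositive by Harris's inequality. This proves (5).

By (5) and reflection, we have $m^+\le a\,p(a)$, $m^-\ge-a\,p(a)$ and $|\mathbb E_0[Y(s)\mathbf 1_{B^+\cap B^-}]|\le a\,r(a)$. Since $m^+$ and $m^-$ have opposite signs, $\mu(a)\le a\,p(a)$. The bound on $b(a)$ follows from
$$\mathbb E_0[Y(s)\mathbf 1_{G_a}]=-m^+(s)-m^-(s)+\mathbb E_0[Y(s)\mathbf 1_{B^+\cap B^-}].\qquad∎$$

## B. Proofs of Key Results Supporting Theorem 2

### B.1. A Ladder Decomposition

Let $Z(s)=\Pi(s)-s$, where $\Pi$ is a Poisson process of rate one. Under $\mathbb P_0$, the process $Y$ is $Z$ conditioned on $Z(n)=0$. For $x,s>0$, define
$$f_x(s)=\frac xs\Pr\{Z(s)=-x\},$$
which vanishes unless $s-x\in\mathbb N_0$. We use two classical forms of the ballot theorem (Takács, 1967). First,
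$$f_x(s)=\Pr\Big\{Z(s)=-x,\ \sup_{[0,s]}Z\le0\Big\}.\tag{6}$$
Second, $f_x$ is the probability mass function of the first time that $Z$ hits $-x$. In particular, $f_x*f_{x'}=f_{x+x'}$.

Let $S_k$ be the partial sums of i.i.d. uniform variables on $[0,1]$. The next identity is a finite-time form of the Pollaczek–Khinchine decomposition from queueing theory.

**Lemma 7.** *For $s>0$, $y\ge0$ and an interval $I\subset(y,\infty)$,*
$$\Pr\Big\{Z(s)=y,\ \sup_{[0,s]}Z\in I\Big\}=\sum_{k>y}\Pr\{S_k\in I\}\,f_{k-y}(s).$$

*Proof.* The process $Z$ first becomes positive at time $t$ if it jumps at $t$ from a position $-x\in(-1,0)$ without having been positive before. Jumps occur at rate one, so by (6) this has probability $f_x(t)\,dt$, where $x$ is the fractional part of $t$. Thus the first record height $1-x$ is uniform on $[0,1]$, and given $x$ the record time has law $f_x$.

By the strong Markov property, the $k$th record height is distributed as $S_k$, and given this height its time has law $f_{k-S_k}$. By (6), the probability of then being at $y$ after a further time $t'$, with no new record, is $f_{S_k-y}(t')$. The lemma follows from $f_{k-S_k}*f_{S_k-y}=f_{k-y}$. ∎

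### B.2. Proof of Lemma 5

Let $\pi_k=\prod_{i=0}^{k-1}(1-i/n)$, which is zero for $k>n$, and let $\nu_x=\min\{k:S_k>x\}$. We have $f_k(n)/\Pr\{Z(n)=0\}=k\pi_k/n=\pi_k-\pi_{k+1}$. Lemma 7 with $s=n$ and $y=0$ therefore gives
$$p(a)=\sum_k\Pr\{S_k>a\}(\pi_k-\pi_{k+1})=\mathbb E[\pi_{\nu_a}].\tag{7}$$
Set
$$\theta=\frac{4a}{n}\in(0,4],\qquad z=\frac{\theta}{e^\theta-1}\in(0,1),\qquad\psi(\theta)=z-1-\ln z.$$

We first bound $\pi_k$. The function $\ell(x)=\ln((1-x/n)/z)$ is concave and decreasing, and it vanishes at $x_0=n(1-z)$. Let $i_0=\lfloor x_0\rfloor$, so that $\ell(i_0)\le1/(nz)$. The trapezoid rule underestimates the integral of a concave function. Hence, for $k\le n$,
$$\ln(\pi_kz^{-k})\le\sum_{i=0}^{i_0}\ell(i)\le\int_0^{x_0}\ell+\frac{\ell(0)+\ell(i_0)}2\le n\psi(\theta)-\frac{\ln z}2+\frac1{2nz}.\tag{8}$$

Next we bound the continuous function $v(x)=e^{\theta x}\,\mathbb E[z^{\nu_x}]$. For $x\in[0,1]$ we have $\Pr\{\nu_x>k\}=x^k/k!$, and so $v(x)=e^{\theta x}(1-(1-z)e^{zx})$. For $x>1$, conditioning on $S_1$ gives
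$$v(x)=\int_0^1v(x-u)\,ze^{\theta u}\,du,$$
and the weight $ze^{\theta u}$ integrates to one. Hence $v$ never exceeds $\omega:=\max_{[0,1]}v$. Combining this with (7), (8) and $n\theta^2/8-\theta a=-2a^2/n$, we get
$$\ln p(a)+\frac{2a^2}{n}\le n\Big(\psi(\theta)-\frac{\theta^2}8\Big)+\ln\omega-\frac{\ln z}2+\frac1{2nz}.\tag{9}$$
It remains to show that the right side is at most $-\theta/20=-a/(5n)$.

Differentiation gives $\psi'(\theta)=(1-z)(\theta-(1-z))/\theta\le\theta/4$. The inequality is strict, because $z+\theta/2=(\theta/2)\coth(\theta/2)>1$. Since $\psi(0+)=0$, we conclude that $\psi(\theta)<\theta^2/8$ for $\theta>0$.

As $\theta\to0$, we have $z=1-\theta/2+O(\theta^2)$ and
$$\omega=1+\theta\max_{x\in[0,1]}\Big(x-\frac{e^x}2\Big)+O(\theta^2)=1-(1-\ln2)\theta+O(\theta^2).$$
Therefore $\ln\omega-\frac12\ln z=-(\frac34-\ln2)\theta+O(\theta^2)$, where $\frac34-\ln2>0.056$. Fix $\theta_0\in(0,4)$ such that this expression is at most $-0.055\,\theta$ for $\theta\le\theta_0$.

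Suppose that $\theta\le\theta_0$. Since $\theta\ge4/\sqrt n$, the last term of (9) is at most $0.005\,\theta$ for large $n$, and the required bound follows. Suppose instead that $\theta\in[\theta_0,4]$. By compactness, the first term on the right of (9) is at most $-cn$ for an absolute $c>0$, and the other terms are bounded above. The required bound again holds for large $n$. ∎

### B.3. Proof of Lemma 6

Write $a=\lambda\sqrt n$ with $2\le\lambda\le\sqrt n$. Then $a\ge4$ and $a\ge(\lambda^2+\sqrt n)/2$. All constants below are absolute. We write $\eta$ for $e^{-c\lambda^2}$, where $c>0$ may decrease from line to line.

**Step 1: an exact formula.** By exchangeability,
$$m^+(s)=n\,\mathbb E_0\big[(\mathbf 1\{nU_n\le s\}-s/n)\mathbf 1_{B^+}\big].$$
Condition on $Y'(t)=\#\{i<n:nU_i\le t\}-t$. Unless $\sup Y'\in(a-1,a]$, the event $B^+$ does not depend on $U_n$, and the conditional expectation is zero. Otherwise $B^+$ occurs exactly when $nU_n<\tau$, where $\tau=\sup\{t:Y'(t)>a-1\}$. This time belongs to $\mathcal T=(\mathbb Z-a)\cap(0,n)$. Hence
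$$m^+(s)=\sum_{t\in\mathcal T}\Gamma(s,t)\kappa(t),\qquad\Gamma(s,t)=\min(s,t)-\frac{st}n,$$
where $\kappa(t)=\mathbb P_0\{\sup Y'\in(a-1,a],\ \tau=t\}$.

The process $Y'$ is $Z$ conditioned on $Z(n)=-1$. Let $\varrho_k$ be the density of $S_k$, so that $\varrho_k(a)=\Pr\{a-1<S_{k-1}\le a\}$. Applying Lemma 7 before time $t$ and (6) after it, we obtain
$$\kappa(t)=\frac{f_a(n-t)}{\Pr\{Z(n)=-1\}}\sum_{k>a}\varrho_k(a)f_{k-a}(t).\tag{10}$$
Reflection gives $m^-(s)=-m^+(n-s)$, and $\Gamma(n-s,t)=\Gamma(s,n-t)$. Therefore
$$m^+(s)+m^-(s)=\sum_{t\in\mathcal T}g(t)\kappa(t),\qquad g(t)=\Gamma(s,t)-\Gamma(s,n-t).\tag{11}$$
The function $g$ is $2$-Lipschitz, is bounded by $n$, and satisfies $g(n-t)=-g(t)$. We now show that $\kappa$ is nearly symmetric about $n/2$.

**Step 2: the weights in (10).** Let $\varrho=\sum_{k\ge1}\varrho_k$ be the renewal density, which satisfies $\varrho(x)\le e^x$. For $x>1$, the renewal equation and the decomposition by the last renewal before $x$ give
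$$\varrho(x)=\int_0^1\varrho(x-u)\,du,\qquad\int_0^1(1-u)\varrho(x-u)\,du=1.$$
It follows that $\varrho(x)-2=\int_0^1u\,(\varrho(x-u)-2)\,du$. Thus the supremum of $|\varrho-2|$ at least halves from each unit interval to the next, and $\varrho(x)=2+O(2^{-x})$. Consequently,
$$\sum_k(k-1)\varrho_k(a)=\varrho*\varrho(a)=4a+O(1),\qquad\sum_k\binom{k-1}2\varrho_k(a)=\varrho*\varrho*\varrho(a)=4a^2+O(a).$$
These estimates imply
$$\sum_k\varrho_k(a)=2+O(2^{-a}),\quad\sum_k(k-2a)\varrho_k(a)=O(1),\quad\sum_k(k-2a)^2\varrho_k(a)=O(a).\tag{12}$$
For $k<3a/2$, Hoeffding's inequality gives $\varrho_k(a)\le\Pr\{S_{k-1}>a-1\}\le e^{-a/48}$. Since $f_x\le1$, these indices contribute $O(a^3e^{-a/48})=O(n^{-3/2}\eta)$ to each of the sums in (10) and (12).

**Step 3: Gaussian approximation.** Let $\varphi_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$. For $x\ge1$ and $t>0$ with $t-x\in\mathbb Z$, we claim that
$$\big|\Pr\{Z(t)=-x\}-\varphi_t(x)\big|\le Ct^{-1}e^{-x^2/(4t)}.\tag{13}$$
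If $x\le t/2$, Stirling's formula shows that the probability equals $\varphi_t(x)(1-x/t)^{-1/2}e^{-\zeta}$ with $0\le\zeta\le x^3/t^2+1/t$. The difference is then at most $C\varphi_t(x)(x/t+x^3/t^2)$, which gives (13). If $x>t/2$, the probability is at most $e^{-x^2/(2t)}$ by the Chernoff bound, and $e^{-x^2/(4t)}\le e^{-t/16}$. Both terms on the left of (13) then satisfy the bound separately.

Define $\phi_x(t)=(x/t)\varphi_t(x)$, with $\phi_x(0)=0$. By (13),
$$|f_x(t)-\phi_x(t)|\le Ct^{-3/2}e^{-x^2/(8t)}\qquad\text{when }t-x\in\mathbb Z.$$
Direct differentiation gives $|\partial_x^j\phi_x(t)|\le Ct^{-1-j/2}e^{-x^2/(8t)}$ for $j=0,1,2$, and $\partial_t\phi=\frac12\partial_x^2\phi$. For $x\ge a/2$ and $0<t\le n$, the exponential factor is at most $e^{-\lambda^2n/(32t)}$, which absorbs any fixed power of $n/t$. In this range we thus have
$$|f_x-\phi_x|\le Cn^{-3/2}\eta,\qquad|\partial_x^j\phi_x|\le Cn^{-1-j/2}\eta,\qquad|\partial_t\phi_x|\le Cn^{-2}\eta,\tag{14}$$
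where the first bound holds when $t-x\in\mathbb Z$.

**Step 4: cancellation.** Let $t\in\mathcal T$ and $k\ge3a/2$. Taylor's theorem and (14) give
$$f_{k-a}(t)=\phi_a(t)+(k-2a)\,\partial_x\phi_x(t)\big|_{x=a}+O\big((n^{-3/2}+(k-2a)^2n^{-2})\eta\big).$$
We sum this expansion with weights $\varrho_k(a)$, using Step 2 and $an^{-2}=\lambda n^{-3/2}$. The factor $\lambda$ is absorbed into $\eta$, and we obtain
$$\sum_{k>a}\varrho_k(a)f_{k-a}(t)=2\phi_a(t)+O(n^{-3/2}\eta).$$
We also have $f_a(n-t)=\phi_a(n-t)+O(n^{-3/2}\eta)$ by (14), and $1/\Pr\{Z(n)=-1\}=O(\sqrt n)$ by Stirling's formula. Substituting into (10) gives
$$\kappa(t)=\frac{2\phi_a(t)\phi_a(n-t)}{\Pr\{Z(n)=-1\}}+O(n^{-2}\eta).$$

Since $|\mathcal T|\le n$ and $|g|\le n$, the error term contributes $O(\eta)$ to (11). For the main term, consider the function $g(t)\phi_a(t)\phi_a(n-t)$, extended by zero outside $[0,n]$. It is odd about $n/2$, so its integral vanishes. By (14), it is Lipschitz with constant $O(n^{-2}\eta)$. Its sum over the unit-spaced set $\mathcal T$ is therefore $O(n^{-1}\eta)$, and the main term contributes $O(n^{-1/2}\eta)$ to (11). Both bounds are uniform in $s$, so $\mu(a)=O(\eta)$. ∎
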